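# On the Polynomial-Time Sample Complexity of Fitted Q-Iteration with Two-layer Neural Network Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaur, Agarwal and Aggarwal analyse Fitted Q-Iteration with two-layer ReLU networks trained by a convex program over randomly sampled activation patterns. Their bound contains an uncontrolled error from this sampling and requires coverage of all policies. We give a Fitted Q-Iteration that runs in polynomial time, has no such error, and requires coverage of one optimal policy. For horizon $H=1/(1-\gamma)$ and coverage constant $\phi$, it uses $(H^4+\phi H^3)/\epsilon^2$ samples, up to logarithms and a polynomial in the dimension, the width and the number of actions. We also show that, if Learning With Errors is hard, no polynomial-time algorithm improves the term $H^4/\epsilon^2$. This holds even on MDPs where $H^3/\epsilon^2$ samples suffice with unlimited computation.

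## 1 Introduction

Fitted Q-Iteration (FQI) solves a Markov decision process (MDP) through a sequence of regressions. With neural networks these regressions are non-convex, so most analyses assume that they can be solved. Gaur, Agarwal and Aggarwal (2022), abbreviated GAA below, instead train a two-layer ReLU network by a convex program over a random set $\tilde D$ of activation patterns. Given a simulator and a distribution covering every policy with constant $\phi$, their Theorem 1 bounds the loss by

$$\epsilon+2\gamma\phi H^2\big(\sqrt{\epsilon_{bias}}+\epsilon_{|\tilde D|}\big).$$

It uses order $\phi^2H^4/\epsilon^2$ samples per iteration. The error $\epsilon_{|\tilde D|}$ of sampling the patterns is bounded by assumption, and GAA ask how to choose the patterns so that this assumption can be relaxed.

We remove this assumption, weaken coverage to a single policy, and determine the best powers of $H$ and $1/\epsilon$ attainable in polynomial time.

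- **Upper bound (Theorem 1).** A polynomial-time FQI attains loss $\epsilon+\Lambda H\sqrt{\epsilon_{bias}}$ with $\Lambda(H^4+\phi H^3)/\epsilon^2$ samples in total. Here $\Lambda$ is polynomial in the dimension, the width, the number of actions and logarithms of the other parameters.
- **Lower bound (Theorem 2).** Under Learning With Errors, polynomial-time algorithms need $H^4/\epsilon^2$ samples on a family of MDPs for which $H^3/\epsilon^2$ suffice statistically, both up to polynomial factors in the dimension. Efficiency thus costs a full factor of the horizon.

The polynomial $\Lambda$ has very large degree, and it multiplies the approximation error. The algorithm is not meant for practical use.

## 2 Related Works

### 2.1 Fitted Q-Iteration

Munos and Szepesvári (2008) and Chen and Jiang (2019) give finite-sample bounds for FQI. From offline data, Xie and Jiang (2020) obtain $\phi H^4\log|\mathcal F|/\epsilon^2$ for a finite Bellman complete class $\mathcal F$. With a simulator, the best bound we know is $\tilde O(\phi H^3\log|\mathcal F|/\epsilon^2)$, due to Xi and Xie (2026). It matches the tabular horizon dependence (Azar et al., 2013). Their method needs only $Q^*\in\mathcal F$, but it assumes coverage of all policies and tests every member of $\mathcal F$, which takes exponential time for networks.

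We borrow their variance-adaptive test and their contrast between slowly and quickly mixing states. We also use non-stationary policies (Scherrer and Lesner, 2012), a growing core set (Yin et al., 2022), and the combination of a fixed distribution with on-policy data (Song et al., 2023).

### 2.2 Deep Neural Networks in Reinforcement Learning

The closest efficient algorithm is that of Huang et al. (2021). It uses a simulator and $O(\epsilon^{-2})$ samples, and it needs no coverage. It requires exact completeness, no biases, width at most the dimension, and well-conditioned weights. Its horizon dependence is an unspecified polynomial. We allow arbitrary weights and an approximation error.

### 2.3 Neural Networks Parameter Estimation

The convex reformulation is due to Pilanci and Ergen (2020). Kim and Pilanci (2024) analyse random patterns on random data. Chen, Klivans and Meka (2021) learn a network under the Gaussian measure from exact queries, by finding kinks on random lines and merging nearby units.

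Our subroutine for selecting units starts from their idea. It adds a prefix search in the style of Goldreich and Levin (1989) and spanners in the style of Awerbuch and Kleinberg (2008). Learning each Bellman target separately would cost $H^5/\epsilon^2$ samples, so we bound the total number of units added over all targets.

Our lower bound combines decryption by shallow networks (Klivans and Sherstov, 2009) with the use of signatures against queries (Angluin and Kharitonov, 1995). Polynomial sample gaps caused by computation are known in supervised learning (Servedio, 2000).

## 3 Problem Setup

The MDP has states $\mathcal S=[0,1]^d$, $A$ actions, transition kernel $P$, discount $\gamma$, and random rewards $r'\in[0,1]$ with mean $r$. Put $H=1/(1-\gamma)$. The process starts from $(s_0,a_0)\sim\mu$, and a policy $\pi$ chooses $a_1,a_2,\dots$. Its *loss* is $\mathbb E_\mu(Q^*-Q^\pi)$. The *backup* of a measurable $v:\mathcal S\to[0,H]$ is $\mathcal Bv=r+\gamma Pv$.

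Let $\sigma(t)=\max(t,0)$. The class $\mathcal N(m,B)$, with $B\ge1$, consists of the networks

$$s\mapsto\sum_{i=1}^m\pm\,\sigma(w_i^\top s+b_i),\qquad \sum_i(\|w_i\|_1+|b_i|)\le B .$$

The algorithm picks a centre $o$ and identifies a state $s$ with $u=s-o\in\Omega:=\mathcal S-o$. A *unit* is a vector $z\in\mathbb R^d$, representing $\sigma_z(u)=\sigma(z^\top u-1)$. Define

$$D(z,z')=\max_\Omega|\sigma_z-\sigma_{z'}|,\qquad D(z,G)=\min_{g\in G}D(z,g),\qquad \operatorname{ht}(z)=D(z,0).$$

These are computable by linear programming. A finite set $G$ of units gives the features $\Phi_G(u)=(1,u,(\sigma_g(u))_{g\in G})$.

## 4 Proposed Algorithm

The inputs are $\epsilon\in(0,H]$, $\delta\in(0,1)$, and the constants $m,B,\zeta,\phi$ of Section 6. For a large absolute constant $C_0$, set

$$\ell=\Big\lceil\log_2\frac{2mdAB\phi H^2}{\epsilon\delta}\Big\rceil,\qquad p=(2mdA\ell)^{C_0},\qquad L=\ell+\log_2p .$$

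Call a quantity *moderate* if it is at most $(2mdAL)^c$ for an absolute constant $c$ independent of $C_0$. Since $L=O(C_0\ell)$, we can fix $C_0$ so that $p$ exceeds each of the finitely many moderate quantities in the proofs. The other parameters are

$$\eta_0=\frac{\epsilon}{4p^{20}H},\qquad k_0=1+\Big\lceil m(d+1)\log_2\frac{6B}{\eta_0}\Big\rceil,\qquad M=Ak_0m,\qquad Z=40Md,\qquad \bar B=12k_0B,$$

$$\eta=13k_0(\zeta+\eta_0),\qquad \Delta=p^{18}\eta,\qquad \tau=p\Delta,\qquad W_0=\eta_0/\bar B,\qquad \lambda=W_0/p^6,$$

$$N=\lceil pH^2/\eta_0^2\rceil,\qquad K=\lceil H\ln(4H/\epsilon)\rceil,\qquad \kappa=\epsilon^2/(300H^3).$$

All units lie in $\mathcal Z=\{z:\|z\|_1\le Z\}$.

We number the iterates backwards and write $V_t=\max_aQ_t(\cdot,a)$. Let $T\in\{1,\dots,K\}$ have $\Pr(T=t)\propto\gamma^{t-1}$. Let $\mathcal D^\pi$ be the law of $(T,s_T,a_T)$ under $\pi$. Let $\mathcal D^\nu$ be the law of $(T,s,a)$ with an independent pair $(s,a)\sim\nu$, where $\nu$ is the sampling distribution.

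**Algorithm 1 (FQI with selected units).** Make up to $\ell$ attempts of the following form. Steps 2–5 form a *round*.

1. Draw $o$ uniformly from $[1/4,3/4]^d$. Set $G=\{0\}$ and $X=\emptyset$.
2. Draw $N$ fresh transitions from every $(x,a)$ with $x\in X$.
3. Set $Q_{K+1}=0$. For $t=K,\dots,1$ and each $a$, let $\hat y(x)$ be the average of $r'+\gamma V_{t+1}(s')$ over the transitions from $(x,a)$. Let $\theta_{t,a}$ minimize
$$\sum_{x\in X}(\theta^\top\Phi_G(x)-\hat y(x))^2+\lambda^2\|\theta\|_2^2,$$
and let $Q_t(\cdot,a)$ be $\theta_{t,a}^\top\Phi_G$ clipped to $[0,H]$.
4. Let $\hat\pi$ be greedy for $Q_t$ at step $t\le K$ and arbitrary afterwards. Run Test$(\mathcal D^\nu,\kappa/\phi)$ and Test$(\mathcal D^{\hat\pi},\kappa)$. If nothing is flagged, return $\hat\pi$.
5. Otherwise take a flagged triple $(t,x,a)$ and add $x$ to $X$. Run FindUnit (Appendix B) on the target $\mathcal BV_{t+1}(\cdot,a)$. If it returns a unit, add that unit to $G$ and empty $X$. Go to step 2.

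An attempt is abandoned after $p$ rounds, after $p$ calls to the subroutine Probe of FindUnit, or when one such call asks for more than $p^{11}$ values.

**Algorithm 2 (Test$(\mathcal D,\kappa')$).** For $j=1,\dots,\lceil\log_2(2/\kappa')\rceil$, draw $\lceil p^22^{-j}/\kappa'\rceil$ triples $(t,s,a)$ from $\mathcal D$. At each, draw $n=p^22^j$ values of $r'+\gamma V_{t+1}(s')$, with sample mean $\bar Y$ and unbiased sample variance $\widehat{\operatorname{Var}}$. Flag the triple if

$$|\bar Y-Q_t(s,a)|>\tau+\operatorname{rad},\qquad \operatorname{rad}=\sqrt{2p\,\widehat{\operatorname{Var}}/n}+\frac{7Hp}{3(n-1)} .$$

## 5 Error Characterization

**Definition 1 (Bellman error).** For $t\le K$, let $e_t=\mathcal BV_{t+1}-Q_t$. Its *excess* is $b_t=(|e_t|-\tau)_+$.

This error has three sources. The backup need not be a network, the set $G$ may lack units, and the core set $X$ may fail to determine the output weights. The tolerance $\tau$ absorbs the first source. Step 5 makes progress on the second or the third.

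**Definition 2 (Detectability).** Let $\operatorname{Var}_t(s,a)$ be the variance of $r'+\gamma V_{t+1}(s')$ given $(s,a)$. Set

$$\iota_t=\frac{b_t^2}{\operatorname{Var}_t+Hb_t}\in[0,1],$$

with $\iota_t=0$ where $b_t=0$. We regard $e,b,\operatorname{Var},\iota$ as functions of $(t,s,a)$.

## 6 Assumptions

**Assumption 1.** For every measurable $v:\mathcal S\to[0,H]$ and every $a$, some $f\in\mathcal N(m,B)$ satisfies $\sup_s|f(s)-\mathcal Bv(s,a)|\le\zeta$.

Assumption 2 of GAA asks that every function with values in $[0,H]$ have a network approximating it under every distribution. Point masses then give $\zeta=\sqrt{\epsilon_{bias}}$. We ask this only of backups, and we add a weight bound $B$, which enters logarithmically. The condition is stronger than Bellman completeness. It holds with $\zeta=0$ when, for each action, the reward and the kernel are linear in $m$ unknown ReLU units.

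**Assumption 2.** We can draw independent transitions $(r',s')$ from any $(s,a)$ with $s\in[0,1]^d$, and independent pairs from $\mu$ and $\nu$.

This is the simulator of GAA's Assumption 3, together with access to $\mu$. The simulator must accept the whole cube, but the process may live on any subset of it.

**Assumption 3.** Under some optimal policy $\pi^*$, the law of $(s_t,a_t)$ is at most $\phi\nu$ for every $t\ge1$.

Assumption 4 of GAA requires this of all policies. We have no counterpart of their Assumption 1 on $\epsilon_{|\tilde D|}$.

Only the lower bound uses the following standard conjecture (Regev, 2009, with truncated errors).

**Hypothesis LWE.** There are a polynomially bounded modulus $q(n)\ge15$ and an efficiently samplable integer error $e$ with $|e|\le q/10$ such that the following holds. For a uniform key $\mathbf k\in\mathbb Z_q^n$, polynomially many samples $(\mathbf a,\mathbf a^\top\mathbf k+e\bmod q)$, with $\mathbf a$ uniform, are indistinguishable from uniform in polynomial time.

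## 7 Supporting Lemmas

**Lemma 1 (Shared units).** With probability at least $0.9$ over $o$, there are $z_1,\dots,z_M\in\mathcal Z$ such that every backup $\mathcal Bv(\cdot,a)$ is uniformly within $\eta-\eta_0$ of a function

$$f(u)=c_0+c^\top u+\sum_{i=1}^Mc_i\sigma_{z_i}(u),\qquad |c_0|+\|c\|_1+\sum_i|c_i|\le\bar B. \tag{1}$$

*Proof Sketch:* The backups form a convex set with a small covering number. A simplex of nearly maximal volume, as in Goreinov and Tyrtyshnikov (2001), therefore nearly spans it. See Appendix E.1.

**Lemma 2 (Finding a unit).** Assume the conclusion of Lemma 1. Let $0\in G\subset\mathcal Z$, let $|G|$ and $|X|$ be moderate, and fix a target with its function $f$. With probability at least $1-p^{-1/2}$, FindUnit makes moderately many calls to Probe, each asking for at most $p^{11}$ values, and:

1. If it returns $\hat z$, then $D(z_i,\hat z)\le\rho$ and $D(z_i,G)>2\rho$ for some $i$ and some $\rho\ge W_0/p^3$.
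2. If it returns nothing, then some $\theta_G$ with $\|\theta_G\|_1\le\bar B$ satisfies $|\theta_G^\top\Phi_G-f|\le\Delta$ on $X$.

*Proof Sketch:* A group of units that contributes much at a point of $X$ creates a detectable second difference, which can be followed across the cube. Undetected groups can be dropped or merged into $G$. See Appendix E.2.

**Lemma 3 (Testing).** For $\kappa'\in\{\kappa,\kappa/\phi\}$, the following holds with probability at least $1-e^{-p/2}$. Every flagged triple has $|e_t(s,a)|>\tau$, and if none is flagged then $\mathbb E_{\mathcal D}\,\iota\le\kappa'$.

*Proof Sketch:* Level $j$ detects the triples with $\iota>2^{-j}$. See Appendix E.3.

**Lemma 4 (Accumulated error).** Let $\tau\le1$. Take any law of $s_1$ and any policy, and let $\mathcal D$ be the law of $(T,s_T,a_T)$. If $\mathbb E_{\mathcal D}\,\iota\le\kappa$, then

$$\mathbb E\sum_{t=1}^K\gamma^{t-1}|e_t(s_t,a_t)|\le H\tau+\epsilon/4 .$$

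*Proof Sketch:* The variances telescope along a trajectory, as in Azar et al. (2013) and Xi and Xie (2026). See Appendix E.4.

## 8 Main Result

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\Lambda=p^{55}=(2mdA\ell)^{O(1)}$. Algorithm 1 uses at most

$$\Lambda\,\frac{H^4+\phi H^3}{\epsilon^2}$$

samples, and time polynomial in $\Lambda,H,\phi,1/\epsilon$ and the bit length of its data. With probability at least $1-\delta$ it returns a policy satisfying

$$\mathbb E_\mu(Q^*-Q^{\hat\pi})\le\epsilon+\Lambda H\zeta .$$

If Assumption 3 holds for all policies, then the second test and access to $\mu$ are unnecessary. In that case the stationary policy greedy for the last iterate $Q_1$ also has loss at most $H(\epsilon+\Lambda H\zeta)$.

**Theorem 2.** Under Hypothesis LWE there is a constant $c$ with the following property. Let $H(n)\ge2$ and $\epsilon(n)\le H/120$ be efficiently computable, with $H$ and $1/\epsilon$ polynomially bounded. Then there are families $\mathfrak M_n$ of MDPs with horizon $H$ such that:

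1. For large $n$ they satisfy Assumptions 1–3 with $d,m\le n^c$, $B\le n^cH$, $A=2$, $\zeta=0$ and $\phi=4$, and coverage holds for all policies.
2. With unlimited time, $n^cH^3/\epsilon^2$ samples give loss at most $\epsilon$ with probability $0.9$ on every member.
3. No polynomial-time algorithm whose output policy is computable in polynomial time achieves this for all large $n$ with at most $n^{-c}H^4/\epsilon^2$ simulator calls.

The constant $c$ does not depend on the polynomials bounding $H$ and $1/\epsilon$. Hence any polynomial-time sample bound of the form $(2mdA\ell)^{O(1)}H^a\epsilon^{-b}$ at $\phi=4$ has $a\ge4$ and $b\ge2$. Theorem 1 attains both exponents. The proofs are in Appendix D.

**Bounding the Number of Rounds:** Each unsuccessful round either halves the distance from $G$ to a shared unit or doubles the determinant of the regression design. The number of rounds therefore depends only polylogarithmically on $H$, $\phi$ and $1/\epsilon$.

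**The Source of the Extra Horizon Factor:** Backups are needed to accuracy $\epsilon/H$. Along trajectories their samples have average variance $O(H)$, which costs $H^3/\epsilon^2$. Finding units requires queries at other states, where the variance can be of order $H^2$. Theorem 2 shows that an efficient algorithm cannot avoid such queries.

## 9 Conclusion and Future Work

FQI with two-layer ReLU networks can be run in polynomial time, with no assumption on sampled activation patterns and with coverage of one policy. At constant coverage, its dependence on $H$ and $\epsilon$ is optimal among efficient algorithms under LWE.

We do not know the best dependence on $m$ and $d$, or whether the factor $\Lambda$ on $\zeta$ and the term $\phi H^3$ are necessary. It is also open whether a stationary policy can attain the same sample bound.

## Appendix A: Comparison of Result with GAA

GAA report a total of $\tilde O(H^4/\epsilon^2)$ samples. Their theorem prescribes order $\phi^2H^4/\epsilon^2$ fresh samples in each of $\tilde\Theta(H)$ iterations, so the sum has order $\phi^2H^5/\epsilon^2$. Their sample and iteration counts also contain constants $C_k$ and $C_k'$ that are defined from the errors of the iterates and are not bounded. Theorem 1 counts all samples, and $\Lambda$ depends only on the inputs.

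Their approximation term is $2\gamma\phi H^2(\zeta+\epsilon_{|\tilde D|})$ and ours is $\Lambda H\zeta$. Theirs can be smaller when $\epsilon_{|\tilde D|}$ happens to be small and $\phi H\ll\Lambda$.

## Appendix B: Selecting the Units of a Two-Layer Neural Network

FindUnit obtains a *value* of the target by averaging $N$ fresh samples. By Hoeffding's inequality and Lemma 1, a value is within $\eta$ of $f$, except with probability $2e^{-2p}$. For a scale $W\in[W_0,2Z]$ write

$$\rho=W/p^3,\qquad w=W/p^4,\qquad \alpha=W/p^5,\qquad h=W/p^{10}.$$

**Second differences.** For $u\in\Omega$ and $t\ge1$ let $F(u,t)=tf(u/t)$. By (1), for $t\ge1+h$,

$$\psi(u,t):=F(u,t-h)-2F(u,t)+F(u,t+h)=\sum_ic_i\big(h-|z_i^\top u-t|\big)_+ .$$

Three values estimate $\psi$ to within $4t\eta$. Say that $(u,t)$ *fires* if $1+h\le t\le2Z$ and the estimate exceeds $8Z\eta$ in absolute value. Since $|z_i^\top u|\le Z$, accurate values give:

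- **(F1)** If $(u,t)$ fires, then $|z_i^\top u-t|<h$ for some $i$.
- **(F2)** If $t\ge1+h$ and $|\psi(u,t)|>16Z\eta$, then $(u,t)$ fires.

**Anchors.** For a list $U=(u_1,\dots,u_k)$ of points of $\Omega$, called anchors, write $Uz=(z^\top u_j)_j$ and $\Sigma=\lambda^2I+\sum_ju_ju_j^\top$. By a fixed rule choose a square matrix $R$ with $\Sigma\preceq RR^\top\preceq2\Sigma$, and put $|u|_U=\|R^{-1}u\|_\infty$. Note that $|u_1|_U\le1$.

A *cap* is a set $C(g,r)=\{u\in\Omega:g^\top u\ge1+r\}$. Given a cap $C\ni u_1$, the step *Extend* maximizes $|u|_U$ over $C$ by $2d$ linear programs. If the maximum is at most 2, then $U$ *spans* $C$. Otherwise the next anchor is a point with $|u|_U=2$ on the segment from $u_1$ to the maximizer.

**Probe$(U,y,W)$**, for $y\in\mathbb R^k$.

1. Normalize $k$ independent uniform variables on $[1,2]$ to a probability vector $\omega$. Put $\bar u=\sum_j\omega_ju_j$ and $\bar y=\omega^\top y$. Draw a uniformly shifted grid of mesh $h$ in $\mathbb R$.
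2. For each grid point $t$ such that $|t-\bar y|\le2W$ and $(\bar u,t)$ fires, do the following. For each $j$, search for $v_j\in h\mathbb Z\cap[y_j-W,y_j+W]$ and one sign $\pm$ such that
$$(1-\xi)(\bar u,t)+\xi(u_j,v_j)\ \text{ fires for all }\ \xi\in\pm p^{-4}\{0,1,\dots,M\}.$$
If every $j$ succeeds, add $v=(v_j)_j$ to the returned list.

Since $\omega_j\ge1/(2k)$, all points $(1-\xi)\bar u+\xi u_j$ are convex combinations of the anchors.

**FindUnit.** Draw $\varrho$ uniformly from $[1,2]$ and let $\mathcal W=\{2^j\varrho W_0:j\ge0\}\cap(0,2Z]$. Run the two procedures below, which *report* pairs $(\hat z,\rho)$. Return any reported $\hat z$ with $D(\hat z,G)>3\rho$, if there is one.

*Refine.* For each $g\in G$ with $\operatorname{ht}(g)>0$, start from a vertex of $\Omega$ maximizing $g^\top u$. Apply Extend until the list $U$ spans $C(g,\operatorname{ht}(g)/2)$. For each $W\in\mathcal W$ with $W\le\operatorname{ht}(g)/p^2$, call Probe$(U,Ug,W)$. For each returned $v$, report some $\hat z\in\mathcal Z$ with $\|U\hat z-v\|_\infty\le\alpha$, if one exists.

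*Search.* For each $x\in X$ and $W\in\mathcal W$ define a tree. A node is a nonempty subset of $\mathcal Z$ cut out by conditions that $z^\top u$ lie in a half-open interval. It carries a list of anchors and a representative $\hat z$ in its closure, chosen by a deterministic linear program.

- The root has the condition $z^\top x-1\in[W/2,W)$, an empty list, and next anchor $x$.
- At any other node, apply Extend to $C(\hat z,W/4)$. The node is a leaf if its list spans this cap.
- The children of a node append its next anchor $u$ and require $z^\top u$ to lie in a given cell of a grid of mesh $w$. The grid is uniformly shifted, independently at each depth.

Visit the root, if it is nonempty. At a visited leaf, report $\hat z$. At any other visited node, let $U$ be its list with the next anchor appended, and call Probe$(U,U\hat z,W)$. Visit each child that contains a member of $G$. Also visit each child whose interval conditions hold for a returned vector, read in place of $Uz$.

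## Appendix C: Supplementary Lemmas

**Lemma 5.** Let $n\le p$, let $x_1,\dots,x_j\in[-Z,Z]^n$, and let $\Sigma_i=\lambda^2I+\sum_{l\le i}x_lx_l^\top$. If $\|x_i\|_{\Sigma_{i-1}^{-1}}\ge1$ for $2\le i\le j$, then $j=O(nL)$.

In particular, lists built by Extend have length $O(dL)$. For such a list and every $a\in\mathbb R^d$,

$$|a^\top u|\le\tfrac p{10}\max(\|Ua\|_\infty,\lambda\|a\|_2)\qquad\text{whenever }|u|_U\le3. \tag{2}$$

*Proof.* Each step at least doubles the determinant. So $2^{j-1}\le(1+jZ^2/\lambda^2)^n$, which gives $j=O(nL)$.

We have $|u|_U\le\|u\|_{\Sigma^{-1}}\le\sqrt{2d}\,|u|_U$. The first inequality bounds the length $k$ of the list. The second gives (2), because $\|a\|_\Sigma\le\sqrt{k+1}\max(\|Ua\|_\infty,\lambda\|a\|_2)$. ∎

For $z,z'\in\mathcal Z$ we have $\lambda\|z-z'\|_2\le\alpha$ at every scale. We use this whenever we apply (2) to a difference of units.

**Lemma 6.** Let $\operatorname{ht}(g)\ge2r>0$, $C=C(g,r)$ and $\|a\|_C=\max_C|a^\top u|$.

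(a) If $u\in\Omega$ and $g^\top u\ge1-r$, then $|a^\top u|\le5\|a\|_C$.

(b) If $\|z-g\|_C$ and $\|z'-g\|_C$ are at most $r/5$, then $D(z,z')\le5\|z-z'\|_C$.

*Proof.* Let $u^*$ maximize $g^\top u$ on $\Omega$. In (a), the point $u'=(2u^*+u)/3$ lies in $C$, and $u=3u'-2u^*$.

For (b), part (a) handles the points with $g^\top u\ge1-r$. For any other $u$, the segment from $u^*$ to $u$ contains a point $u'$ with $g^\top u'=1-r$. By (a), $z^\top u'\le1<z^\top u^*$. Hence $\sigma_z(u)=0$, and likewise $\sigma_{z'}(u)=0$. ∎

**Lemma 7.** Consider Probe$(U,y,W)$ with moderately many anchors and accurate values. Put $y^i=Uz_i$, and measure distances in $\ell_\infty$. Outside an event whose probability is a moderate multiple of $1/p$:

(a) Probe asks for at most $p^{11}$ values, and each returned vector is within $\alpha$ of some $y^i$.

(b) Let $S\subset\{1,\dots,M\}$. Suppose that every $i\in S$ satisfies $\|y^i-y\|\le W$, $\min_jy^i_j\ge1+\alpha$, and $\|y^i-y^{i'}\|>\alpha$ for all $i'\notin S$. Put $c_S=\sum_Sc_i$ and $y_S=\sum_Sc_i(y^i-y)$. If

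$$\operatorname{wt}(S):=W|c_S|+\|y_S\|\ge p^{12}\eta,$$

then some returned vector is within $\alpha$ of $y^i$ for some $i\in S$.

*Proof.* Let $t_i=\omega^\top y^i$. Link $i$ and $i'$ when $\|y^i-y^{i'}\|\le\alpha$. For a fixed vector $b$, conditioning on all but one of the $k$ uniform variables gives $\Pr(|\omega^\top b|<\|b\|/p)\le4k/p$. By a union bound we may assume that:

- $|t_i-t_{i'}|\ge\|y^i-y^{i'}\|/p$ for all $i,i'$;
- $|\omega^\top y_S|\ge\|y_S\|/p$ for every connected component $S$;
- every $t_i$ is at distance at least $h/p$ from the grid.

Given $t,j,v_j$, the offset of unit $i'$ along the tested segment is the affine function

$$E_{i'}(\xi)=(1-\xi)(t_{i'}-t)+\xi(y_j^{i'}-v_j).$$

(a) By (F1), at most $2M$ grid points fire, so Probe asks for $O(kM^2p^{10})\le p^{11}$ values.

Suppose that $t$ produces $v$, and let $i$ be any index with $|t_i-t|<h$. One exists by (F1). Fix $j$. By (F1) and the pigeonhole principle, some $i'$ has $|E_{i'}|<h$ at two of the $M+1$ tested points. The slope of $E_{i'}$ is then at most $2hp^4$ in absolute value. Therefore

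$$|t_{i'}-t|\le(2M+1)h,\qquad |y_j^{i'}-v_j|\le(2M+1)h+2hp^4 .$$

The first inequality gives $\|y^i-y^{i'}\|\le p(2M+2)h$. Thus $|y_j^i-v_j|\le3p^4h\le\alpha$.

(b) The set $S$ is a union of components, and $\operatorname{wt}$ is subadditive. So we may replace $S$ by a component of weight at least $p^{12}\eta/M$.

Let $\mathcal T$ consist of the at most $2M$ grid points at distance less than $h$ from $\{t_i:i\in S\}$. They lie within $2W$ of $\bar y$. Indices outside $S$ do not contribute to $\psi(\bar u,\cdot)$ on $\mathcal T$, because $\alpha/p>2h$. Piecewise linear interpolation reproduces affine functions, so

$$hc_S=\sum_{t\in\mathcal T}\psi(\bar u,t),\qquad h\,\omega^\top y_S=\sum_{t\in\mathcal T}(t-\bar y)\,\psi(\bar u,t).$$

Hence $\operatorname{wt}(S)\le6Mp^{11}\max_{\mathcal T}|\psi(\bar u,t)|$. Some $t\in\mathcal T$ therefore has $|\psi(\bar u,t)|\ge p\eta/(6M^2)>16Z\eta$.

Take $i\in S$ with $|t_i-t|<h$. Fix $j$ and an admissible $v_j$ within $h$ of $y^i_j$. For every $i'$,

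$$|y_j^{i'}-v_j|\le p|t_{i'}-t_i|+h\le p(|E_{i'}(0)|+h)+h .$$

For $|\xi|\le p^{-3}$ it follows that

$$|E_{i'}(\xi)-E_{i'}(0)|\le2p^{-2}(|E_{i'}(0)|+h).$$

This is less than $h/p$ if $|E_{i'}(0)|\le2h$, and less than $|E_{i'}(0)|/2$ otherwise. In neither case does $E_{i'}$ cross $-h$, $0$ or $h$.

So $\psi$ is affine in $\xi$ along the segment, and for one sign of $\xi$ its absolute value does not decrease. The second coordinate of the segment stays above $1+\alpha-h\ge1+h$, because $|E_i|<h$. By (F2), all tested points of that sign fire. Thus $t$ produces a vector, and the proof of (a) places it within $\alpha$ of $y^i$. ∎

## Appendix D: Proofs of the Theorems

### D.1 Proof of Theorem 1

**Cost.** Test$(\mathcal D,\kappa')$ uses at most $p^3/\kappa'$ triples and $p^5/\kappa'$ further transitions. A triple from $\mathcal D^{\hat\pi}$ costs at most $K+1$ samples. So the tests of one round cost $O(p^5(H^4+\phi H^3)/\epsilon^2)$.

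Steps 2 and 5 cost at most $2p^{12}N=O(p^{53}H^4/\epsilon^2)$ per attempt. Summing over at most $\ell$ attempts of at most $p$ rounds gives the sample bound.

**Correctness.** With probability at least $1-\delta/2$, Lemma 3 holds for every test. Suppose that $\hat\pi$ is returned. Since $\mathcal D^{\pi^*}\le\phi\mathcal D^\nu$, we have $\mathbb E\,\iota\le\kappa$ under both $\mathcal D^{\pi^*}$ and $\mathcal D^{\hat\pi}$. For any policy, telescoping gives

$$\mathbb E\sum_{t=1}^K\gamma^{t-1}r(s_t,a_t)=\mathbb EV_1(s_1)+\mathbb E\sum_{t=1}^K\gamma^{t-1}\big[e_t(s_t,a_t)+Q_t(s_t,a_t)-V_t(s_t)\big].$$

The term $Q_t-V_t$ is nonpositive, and it vanishes under $\hat\pi$. Rewards after step $K$ contribute at most $\gamma^KH\le\epsilon/4$. Lemma 4 therefore gives

$$\mathbb E\big[V^*(s_1)-V^{\hat\pi}(s_1)\big]\le2H\tau+3\epsilon/4\le\epsilon+p^{20}H\zeta. \tag{3}$$

If $\tau>1$, the first inequality is trivial. The loss is $\gamma$ times the left side.

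Now suppose all policies are covered. Then the first test alone gives (3), for every law of $s_1$ that some policy reaches at some step $t\ge1$. Let $\pi_1$ be greedy for $Q_1$. We have $V^{\hat\pi}(s)\le Q^*(s,\pi_1(s))$. The loss of $\pi_1$ equals

$$\sum_{t\ge1}\gamma^t\,\mathbb E^{\pi_1}\big[V^*(s_t)-Q^*(s_t,\pi_1(s_t))\big],$$

so it is at most $H$ times the right side of (3).

**Termination.** It suffices to show that each attempt returns a policy with probability at least $1/2$, since $2^{-\ell}\le\delta/2$.

Consider a round in which $|G|$ and $|X|$ are moderate. Comparison with $\theta=0$ gives $\|\theta_{t,a}\|_2\le H\sqrt{|X|}/\lambda$. Thus all possible $V_t$ lie in a class that is fixed before step 2 and has a uniform $\eta_0/4$-net whose size has moderate logarithm. By Hoeffding's inequality on this net, all averages $\hat y$ in the round are within $3\eta_0/4$ of the true backups, except with probability $e^{-p/10}$.

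Assume that this event and the conclusions of Lemmas 1–3 have held so far.

Each added unit more than halves some $D(z_i,G)$ that exceeded $2W_0/p^3$. These distances start at most $Z$ and never increase. The $z_i$ are the same for all targets, so $|G|=O(ML)$.

Next consider a round in which $(t,x,a)$ is flagged and no unit is returned. Let $X$ be the core set before $x$ is added, and let

$$\Gamma=\lambda^2I+\sum_{x'\in X}\Phi_G(x')\Phi_G(x')^\top .$$

Take $\theta_G$ from Lemma 2, which applies on $X\cup\{x\}$. On $X$, the regression targets are within $\eta+\Delta\le2\Delta$ of $\theta_G^\top\Phi_G$. The ridge regression formula gives

$$\|\theta_{t,a}-\theta_G\|_\Gamma\le2\Delta\sqrt{|X|}+\lambda\bar B\le(p-2)\Delta .$$

Clipping does not increase the error, so $|e_t(x,a)|>\tau$ implies

$$|(\theta_{t,a}-\theta_G)^\top\Phi_G(x)|>\tau-\eta-\Delta\ge(p-2)\Delta .$$

Hence $\|\Phi_G(x)\|_{\Gamma^{-1}}\ge1$. By Lemma 5, there are $O((d+|G|)L)$ rounds between additions to $G$.

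So, until one of the assumed events fails, $|G|$, $|X|$ and the numbers of rounds and of calls to Probe obey fixed moderate bounds. The probability of a failure within those bounds is at most $0.1$ plus a moderate multiple of $p^{-1/2}$. This is below $1/2$.

**Running time.** The algorithm solves polynomially many linear systems and linear programs of polynomial size. To bound bit lengths, take $R$ rational and make three roundings.

- Draw each uniform variable from $p^{30}$ equally spaced values. Each such variable is used only through the probability of an interval, which changes by $O(p^{-30})$.
- Round the averages $\hat y$ to within $\eta_0/4$. The proof needs only total accuracy $\eta_0$.
- Round each anchor produced by Extend to a fixed grid in $\Omega$ of mesh at most $\lambda/p$. This changes $|u|_U$ by at most $\sqrt d/p$, and $z^\top u$ by at most $\alpha$ for $z\in\mathcal Z$. The proofs use only $1\le|u|_U\le3$, and their lower bounds on $z^\top u$ have slack exceeding $\alpha$.

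Every reported unit then solves a linear program whose data are sampled states and points of fixed grids. So bit lengths do not accumulate. ∎

### D.2 Proof of Theorem 2

Notation in this subsection is local.

**Signed ciphertexts.** Hypothesis LWE implies that one-way functions exist. Hence there is a stateless signature scheme with deterministic verification that is unforgeable under chosen-message attack (Rompel, 1990; Goldreich, 2004, Section 6.4). That is, no polynomial-time algorithm with a signing oracle signs a new message with non-negligible probability. A member of $\mathfrak M_n$ is indexed by a key $\mathbf k$ and a pair of signature keys.

Define a law $\mathcal E$ on Boolean strings $x$. Draw a uniform label $\beta\in\{\pm1\}$ and an LWE sample $(\mathbf a,b)$. Add $\lfloor q/2\rfloor$ to $b$ modulo $q$ if $\beta=-1$. The string consists of this ciphertext in binary, its signature, and all wire values of the verification circuit.

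A CNF of polynomial size, with distinct variables in each clause, expresses that the wires are correct and that verification accepts. For $x\in[0,1]^{d-1}$ and $w\in[0,1]$ put

$$\chi_w(x)=\sum_j\big(\tfrac w2-|x_j-\tfrac12|\big)_++\sum_{\text{clauses}}\sigma\Big(w-\sum_{\text{literals }l}l(x)\Big),$$

where a literal is $x_j$ or $1-x_j$. This is a two-layer network in $(w,x)$, since

$$(\tfrac w2-|t|)_+=\sigma(t+\tfrac w2)-2\sigma(t)+\sigma(t-\tfrac w2).$$

Let $C$ be its number of terms. Then $\chi_0=0$, the map $w\mapsto\chi_w$ is $C$-Lipschitz, and $\chi_1=0$ on the support of $\mathcal E$. If $\chi_1(x)<q^{-2}$, then the rounded string $\bar x$ satisfies $\|x-\bar x\|_1<q^{-2}$. It also satisfies the CNF, since a violated clause would contribute more than $1/2$.

Let $g:\mathbb R\to[-1,1]$ be $q$-periodic, equal to $1$ within $q/5$ of $0$, equal to $-1$ within $q/5$ of $q/2$, and linear in between. Read $\mathbf a(x)$ and $b(x)$ from the ciphertext coordinates as linear forms, and put

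$$\operatorname{dec}(x)=g\big(b(x)-\mathbf k^\top\mathbf a(x)\big).$$

This is a two-layer network of width $O(nq)$ with polynomial weights. The inner form has coefficients at most $q^2$ in absolute value, and $q/10+3/2\le q/5$. So $\operatorname{dec}(x)=\beta$ whenever the ciphertext coordinates are within $\ell_1$ distance $q^{-2}$ of an encryption of $\beta$.

**The MDP.** States are pairs $(u,x)\in[0,1]\times[0,1]^{d-1}$, actions are $a=\pm1$, and the reward is $u$. Let $\alpha=30\epsilon/H^2\le1/(4H)$. The next state has a fresh $x'\sim\mathcal E$ and an independent $u'\in\{0,1\}$ with

$$\Pr(u'=1)=\frac1{2H}+\gamma\,\Psi(u,x)+\alpha a\operatorname{dec}(x),\qquad \Psi(u,x)=u+\frac{\chi_{1-u}(x)-\chi_u(x)}{2C}.$$

The bounds $\chi_{1-u}\ge\chi_1-Cu$ and $\chi_u\le Cu$, with the symmetry $u\leftrightarrow1-u$, give

$$\frac{\chi_1}{2C}\le\Psi\le1-\frac{\chi_1}{2C}. \tag{4}$$

So the kernel is valid on the whole cube. Every backup is $u$ plus an affine function of $\Pr(u'=1)$ with coefficients at most $H$. Let $\mu=\nu$ draw $x\sim\mathcal E$, with $u\in\{0,1\}$ and $a$ uniform. Every policy is then covered with $\phi=4$. This proves part 1.

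Along trajectories, $\mathbb Eu_{t+1}=\frac1{2H}+\gamma\,\mathbb Eu_t+\alpha\,\mathbb E[a_t\beta_t]$. So $a_t=\beta_t$ is optimal, and a wrong action at step $t$ lowers $\mathbb Eu_{t+j}$ by $2\alpha\gamma^{j-1}$. Let $\Pr(T=t)=\gamma^{t-1}/H$ for $t\ge1$, and put $\operatorname{err}=\Pr(a_T\ne\beta_T)$. Summing, and using $\gamma\ge1/2$,

$$\mathbb E_\mu(Q^*-Q^\pi)=\frac{2\gamma^2}{1+\gamma}\,\alpha H^2\operatorname{err}\in[\,10\epsilon\operatorname{err},\ 30\epsilon\operatorname{err}\,]. \tag{5}$$

**Part 2.** Draw $O(n\log q)$ strings from $\nu$. At the state $(0,x)$ with $a=1$, the bit $u'$ has mean $\frac1{2H}+\alpha\beta$. By Bernstein's inequality, $O(n/(H\alpha^2))=O(nH^3/\epsilon^2)$ calls determine $\beta$, except with probability $e^{-n}$.

Search the $q^n$ keys for one consistent with all the labels, and act according to it. By a union bound over keys, $\operatorname{err}\le1/30$ with probability $0.9$. Now apply (5).

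**Part 3.** Suppose that an efficient algorithm succeeds with at most

$$N_0=\frac1{400Cq^2\alpha^2}=\frac{H^4}{360000\,Cq^2\epsilon^2}$$

simulator calls. In each experiment below, we draw random keys, run the algorithm with its time and call limits enforced, and run its policy up to step $T$. The experiment is *won* if $a_T=\beta_T$. If it is stopped early, or if $T>nH$, a fair coin decides.

*Experiment 0* uses the true MDP. By (5), it is won with probability at least $0.81-o(1)$.

*Experiment 1* omits the term $\alpha a\operatorname{dec}(x)$ whenever $\chi_1(x)\ge q^{-2}$. This does not affect the final trajectory. By (4), the modified Bernoulli parameter is at least $1/(4Cq^2)$ away from both $0$ and $1$. Each modified call therefore contributes at most $8Cq^2\alpha^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the winning probability changes by at most $\sqrt{4N_0Cq^2\alpha^2}=0.1$.

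*Experiment 2* also changes the calls with $\chi_1(x)<q^{-2}$. If the ciphertext in $\bar x$ was generated earlier, its recorded label is used in place of $\operatorname{dec}(x)$. The two are equal. Otherwise the experiment stops. In that case $\bar x$ contains a valid signature of a new message, which has probability $o(1)$. So Experiment 2 is won with probability at least $0.71-o(1)$.

Experiment 2 runs in polynomial time and uses $\mathbf k$ only through LWE samples. If these are replaced by uniform samples, then $\beta_T$ is independent of everything seen before $a_T$ is chosen. The winning probability is then $1/2$. This contradicts Hypothesis LWE.

Finally, $C$, $q$, $d$, $m$ and $B/H$ are bounded by polynomials in $n$ that do not depend on $H$ or $\epsilon$. So one constant $c$ serves for all three parts. ∎

## Appendix E: Proof of Supporting Lemmas

### E.1 Proof of Lemma 1

Fix $a$. The backups $\mathcal Bv(\cdot,a)$ form a bounded convex set $\mathcal F$. Fix $F_0\in\mathcal F$ and put $\xi=\zeta+\eta_0$.

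A *configuration* of size $j\le k_0$ consists of $F_1,\dots,F_j\in\mathcal F$ and states $s_1,\dots,s_j$. Its score is

$$\frac{\big|\det[(F_i-F_0)(s_l)]_{i,l}\big|}{(4k_0\xi)^j}.$$

The empty configuration has score 1.

For fixed signs, the map from weights to networks is 1-Lipschitz from $\ell_1$ to the uniform norm. So $\mathcal N(m,B)$ has an $\eta_0$-net of size at most $2^m(3B/\eta_0)^{m(d+1)}\le2^{k_0-1}$.

Consider a configuration of size $k_0$. By convexity and Assumption 1, the simplex with vertices $(F_i(s_l))_l$, $0\le i\le k_0$, is covered by $2^{k_0-1}$ cubes of side $2\xi$. Its volume is the absolute determinant divided by $k_0!$. So the score is at most $1/2$.

Choose a configuration whose score exceeds half the supremum. It has size $j<k_0$. For $F\in\mathcal F$, let $\sum_i\theta_i(F_i-F_0)$ interpolate $F-F_0$ at $s_1,\dots,s_j$. Replacing $F_i$ by $F$ multiplies the score by $|\theta_i|$, so $|\theta_i|\le2$. Appending $F$ and a state $s$ multiplies the determinant by the interpolation error at $s$, so this error is at most $8k_0\xi$.

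Now replace $F_0,\dots,F_j$ by their approximating networks. The coefficients of these functions have total absolute value at most $1+4j\le4k_0$. Hence $F$ is within $12k_0\xi\le\eta-\eta_0$ of a network of norm at most $4k_0B$, built from at most $k_0m$ fixed neurons. Over all actions there are at most $M$ neurons.

Neurons with $w=0$ are constants. For a neuron with $w\ne0$, put $\beta=w^\top o+b$. Then $\Pr(|\beta|<\|w\|_\infty/(40M))\le1/(10M)$. So with probability $0.9$, all the vectors $z=-w/\beta$ lie in $\mathcal Z$. We have

$$\sigma(w^\top u+\beta)=|\beta|\,\sigma_z(u)+\mathbf 1\{\beta>0\}(w^\top u+\beta).$$

Since $|\beta|\le\|w\|_1+|b|$, this gives (1). We pad with zero units to have exactly $M$. ∎

### E.2 Proof of Lemma 2

Write $D_i=D(z_i,G)$.

**Geometry of Search.** Let $z$ belong to a node with representative $\hat z$. The difference $|(z-\hat z)^\top u|$ is at most $w$ at the node's anchors. At its next anchor, it is at most $W/2$ for the root, and at most $pw/10$ otherwise, by (2). By induction on depth, $z^\top u\ge1+W/8$ at all these anchors. At a leaf, (2) and Lemma 6(b) give

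$$D(z,\hat z)\le\rho . \tag{6}$$

**Geometry of Refine.** Suppose that $z,z'\in\mathcal Z$, and that $Uz$ and $Uz'$ are within $2W$ of $Ug$. Since $W\le\operatorname{ht}(g)/p^2$, inequality (2) verifies the hypothesis of Lemma 6(b). Together they give

$$\|U(z-z')\|_\infty\le2\alpha\quad\Longrightarrow\quad D(z,z')\le p\alpha . \tag{7}$$

**The good event.** We require two separations for every tree and every $i$.

- The number $z_i^\top x-1$ is farther than $\alpha$ from both $W/2$ and $W$. This fails with probability $O(p^{-5})$ over $\varrho$.
- At every non-leaf node containing $z_i$, with next anchor $u$, the number $z_i^\top u$ is farther than $\alpha$ from the next grid. That node and anchor are determined by the earlier shifts, so this fails with probability $O(\alpha/w)=O(1/p)$ per depth.

By induction on depth, the separations imply the following for every non-root node with list $U$.

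**(P)** If $\|v-Uz_i\|_\infty\le\alpha$, then $v$ satisfies the node's interval conditions if and only if $z_i$ belongs to the node.

In particular, a non-root node containing $z_i$ contains every $z\in\mathcal Z$ with $D(z,z_i)\le\alpha$. Indeed, $\sigma_{z_i}>\alpha$ at its anchors, so $\|U(z-z_i)\|_\infty\le\alpha$.

We also require accurate values and the conclusions of Lemma 7 in every call. While these hold, Lemma 7(a) and (P) show that every visited non-root node contains some $z_i$ or a member of $G$. Nodes of equal depth are disjoint, so the number of calls is moderate. A union bound gives failure probability at most $p^{-1/2}$.

**Part 1.** Every report of Refine is within $\rho$ of some $z_i$, by Lemma 7(a) and (7). Every report of Search is within $\rho$ of some $z_i$ or of $G$, by (6). A returned unit has $D(\hat z,G)>3\rho$, so part 1 follows from the triangle inequality.

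**Part 2.** Suppose that nothing is returned.

*Step 1: the comparison network.* Link $i$ and $i'$ when $D(z_i,z_{i'})\le p^{-3}\max(D_i,D_{i'})$, and call the connected components *pieces*. For a piece $S$, let $D_S=\max_SD_i$, attained at the unit $z_S$. Let $g_S\in G$ be nearest to $z_S$.

Across a link, $D_i$ changes by a factor of at most $(1-p^{-3})^{-1}$. Hence, for $i,i'\in S$,

$$D_i\ge D_S/2,\qquad D(z_i,z_{i'})\le Mp^{-3}D_S,\qquad D(z_i,g_S)\le2D_S. \tag{8}$$

Call $S$ *tiny* if $D_S\le W_0$, *near* if $W_0<D_S\le\operatorname{ht}(g_S)/(4p^2)$, and *far* otherwise. With $c_S=\sum_Sc_i$, define

$$f_G(u)=c_0+c^\top u+\sum_{S\text{ tiny or near}}c_S\,\sigma_{g_S}(u).$$

This equals $\theta_G^\top\Phi_G$ for some $\theta_G$ with $\|\theta_G\|_1\le\bar B$.

*Step 2: near pieces have small weight.* Let $S$ be near and let $g=g_S$. Refine calls Probe at some scale $W\in[2D_S,4D_S)$. At the anchors, $\sigma_g\ge\operatorname{ht}(g)/2\ge p^2W/2$. So (8) gives the first two hypotheses of Lemma 7(b).

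For the third, suppose $i\in S$ and $\|U(z_i-z_{i'})\|_\infty\le\alpha$. By (7), $D(z_i,z_{i'})\le W/p^4\le p^{-3}D_i$, so $i'\in S$.

If $\operatorname{wt}(S)\ge p^{12}\eta$, then by Lemma 7(b) and (7), some report is within $\rho$ of a unit $z_i$ with $i\in S$. Since $D_i>W/8>4\rho$, that report would qualify to be returned. Therefore, with $a_S=\sum_Sc_i(z_i-g)$,

$$2D_S|c_S|+\|Ua_S\|_\infty<p^{12}\eta. \tag{9}$$

Also $\lambda\|a_S\|_2\le2Z\bar B\lambda\le\eta$. Inequality (2) and Lemma 6(a) now give

$$|a_S^\top u|\le p^{13}\eta\qquad\text{for all }u\in\Omega\text{ with }g_S^\top u\ge1. \tag{10}$$

*Step 3: the units seen from a core point.* Fix $x\in X$. Call $i$ *shallow* if $z_i$ belongs to no root for $x$. Then $\sigma_{z_i}(x)\le W_0$, so the shallow units contribute at most $\eta$ to $f(x)$.

Every other $z_i$ belongs to exactly one root, at a scale with $W/2\le\sigma_{z_i}(x)<W$. Call $i$ *found* if $z_i$ lies in a visited leaf. Otherwise it lies in an unvisited child of a visited node, and we call it *pruned*.

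Let $S'$ be the set of indices in one such child. By the geometry of Search and (P), it satisfies the three hypotheses of Lemma 7(b) in the parent's call. The child was not visited, so (P) forces $\operatorname{wt}(S')<p^{12}\eta$. Let $\hat z$ be the parent's representative. Since $x$ is an anchor and $|\hat z^\top x-1|\le W$,

$$\Big|\sum_{S'}c_i\sigma_{z_i}(x)\Big|\le\Big|\sum_{S'}c_i(z_i-\hat z)^\top x\Big|+W\Big|\sum_{S'}c_i\Big|<p^{12}\eta .$$

So the pruned units contribute at most $Mp^{12}\eta$ in total.

An unvisited child contains no member of $G$, so a pruned index has $D_i>\alpha$. The report at a found index was not returned, so (6) gives $D_i\le4\rho$. Consequently,

$$\text{found: }D_i\le4W/p^3\le8\sigma_{z_i}(x)/p^3;\qquad \text{not found: }\sigma_{z_i}(x)\le\max(p^5D_i,W_0). \tag{11}$$

*Step 4: the remaining terms.* What remains of $f(x)-f_G(x)$ is the sum over pieces of

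$$E_S=\sum_{i\in S\text{ found}}c_i\sigma_{z_i}(x)-\mathbf 1\{S\text{ is not far}\}\,c_S\,\sigma_{g_S}(x).$$

- **$S$ is far.** For $i\in S$, we have $\sigma_{z_i}(x)\le\operatorname{ht}(g_S)+2D_S\le10p^2D_i$, with $D_i>0$. By (11), $i$ is not found. So $E_S=0$.
- **$S$ is tiny.** Write
$$E_S=\sum_{i\in S}c_i(\sigma_{z_i}-\sigma_{g_S})(x)-\sum_{i\in S\text{ not found}}c_i\sigma_{z_i}(x).$$
By (8) and (11), $|E_S|\le(p^5+2)W_0\sum_S|c_i|$.
- **$S$ is near and has no found index.** By (11), $\sigma_{g_S}(x)\le\sigma_{z_S}(x)+D_S\le(p^5+1)D_S$. By (9), $|E_S|\le p^{17}\eta$.
- **$S$ is near and has an index found at scale $W$.** Then $D_S\le8W/p^3$, so $S$ has diameter at most $\alpha$ by (8). Thus all of $S$ lies in the same leaf. Moreover $\sigma_{g_S}(x)\ge W/2-D_S>0$. Hence $E_S=a_S^\top x$, and $|E_S|\le p^{13}\eta$ by (10).

Adding the bounds,

$$|f(x)-f_G(x)|\le\big(1+Mp^{12}+(p^5+2)+Mp^{17}\big)\eta\le\Delta .\qquad∎$$

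### E.3 Proof of Lemma 3

We use Theorems 4 and 10 of Maurer and Pontil (2009). For $n\ge2$ i.i.d. variables in $[0,H]$, they give, with probability at least $1-5e^{-p}$,

$$|\bar Y-\mathbb EY|\le\operatorname{rad},\qquad \sqrt{\widehat{\operatorname{Var}}}\le\sqrt{\operatorname{Var}}+H\sqrt{2p/(n-1)} .$$

Assume these at all $2^{O(L)}$ drawn triples. Then a flag implies $|e|>\tau$. Also $\operatorname{rad}\le\sqrt{2p\operatorname{Var}/n}+5Hp/n$.

Suppose that a triple drawn at level $j$ has $\iota>2^{-j}$. Then $p/n<\iota/p$. Since $\iota\operatorname{Var}\le b^2$ and $H\iota\le b$, we get $\operatorname{rad}<b/2$. So the triple is flagged.

If $\mathcal D(\iota>2^{-j})\ge2^j\kappa'/p$, then level $j$ draws such a triple, except with probability $e^{-p}$. Let $J=O(L)$ be the number of levels. Outside these events, the absence of flags implies

$$\mathbb E_{\mathcal D}\,\iota\le2^{-J}+\sum_{j=1}^J2^{1-j}\cdot\frac{2^j\kappa'}p\le\kappa' .$$

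The total failure probability is at most $2^{O(L)}e^{-p}\le e^{-p/2}$. ∎

### E.4 Proof of Lemma 4

Put $\bar V_t=H-V_t\in[0,H]$. Since $V_t(s)\ge Q_t(s,a)$ and $H=1+\gamma H$, at every $(s,a)$ we have

$$\bar V_t(s)\le1+|e_t|+\gamma P\bar V_{t+1}.$$

Hence $\bar V_t(s)^2-(\gamma P\bar V_{t+1})^2\le2H(1+|e_t|)$. Using $\operatorname{Var}(r')\le1/4$,

$$\operatorname{Var}_t\le\tfrac12+2\gamma^2\big(P\bar V_{t+1}^2-(P\bar V_{t+1})^2\big)\le\tfrac12+2\big(\gamma P\bar V_{t+1}^2-\bar V_t(s)^2\big)+4H(1+|e_t|).$$

Weighted by $\gamma^{t-1}$, the expectations of $\gamma P\bar V_{t+1}^2-\bar V_t^2$ telescope to at most $H^2$. The weights sum to a number in $[H/2,H]$. So $\mathbb E_{\mathcal D}\operatorname{Var}\le9H+4H\,\mathbb E_{\mathcal D}|e|$.

Let $\bar b=\mathbb E_{\mathcal D}\,b$. Since $|e|\le b+1$, the Cauchy–Schwarz inequality gives

$$\bar b^2\le\mathbb E_{\mathcal D}\,\iota\cdot\mathbb E_{\mathcal D}(\operatorname{Var}+Hb)\le\kappa H(13+5\bar b).$$

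As $\kappa H\le1/300$, this forces $\bar b\le1$. Then $\bar b\le\sqrt{18\kappa H}\le\epsilon/(4H)$. The sum in the lemma is therefore at most $H(\tau+\bar b)\le H\tau+\epsilon/4$. ∎
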